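\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\begin{document}
\title{A Short Proof of the Super-additivity of Network Service Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service of time-variant systems in series is the min-plus convolution of bivariate functions that vanish on empty intervals. Becker and Fidler proved that the convolution of two such functions is super-additive if both are super-additive, and additive if both are additive and univariate. Their result explains why a burst probe can overestimate the service of a network. This paper gives a simpler proof of both statements, in discrete and in continuous time. We observe that the convolution is a pointwise infimum over systems that switch once from the first function to the second. Each of these is super-additive by inspection, and hence so is their infimum. The univariate case then takes one line of algebra. As a by-product, we find that the convolution of two additive functions is additive exactly if exchanging their order never reduces it.
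\end{abstract}

\section{Introduction}
\label{sec:introduction}
During transient phases, such as the wake-up of a wireless link, the service that a system offers in an interval depends on the position of the interval as well as on its length. The network calculus describes such systems by bivariate service processes and composes them by min-plus convolution~\cite{chang}. If a service process is additive, a single burst reveals it: the service in $(s,t]$ is the difference of the departures at $t$ and at $s$.

Becker and Fidler~\cite{becker:transient} showed that this reasoning fails for networks. Convolution can destroy additivity, but it preserves super-additivity, so that the error of burst probing is always on the optimistic side. This is Lemma~2 of~\cite{becker:transient}, the result that its abstract announces as proven and on which the accuracy guarantee of its minimal probing method rests. It is restated in the extended version~\cite{becker:cellular}. The proof in~\cite{becker:transient} expands a sum of two convolutions into a double infimum, which is then estimated in two different ways for the super-additive case and transformed by a change of variables for the univariate case.

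In this work, we prove the entire lemma without these calculations. The infimum that defines the convolution ranges over a set that depends on the interval under consideration. We remove this dependence, which exhibits the convolution as the pointwise infimum of one fixed family of super-additive functions. For the univariate case we use the standard fact that a product of commuting idempotents is idempotent.

Sec.~\ref{sec:systemmodel} fixes the notation. Sec.~\ref{sec:superadditivity} contains the theorem, its proof, and a comparison with earlier arguments. Sec.~\ref{sec:networks} gives criteria for additivity and recalls the application to probing. Related works are credited where they are used, and Sec.~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:systemmodel}
Time is either discrete, $\mathbb{T}=\{0,1,2,\dots\}$, or continuous, $\mathbb{T}=[0,\infty)$, and all intervals are taken in $\mathbb{T}$. We write $\wedge$ for the minimum and $\vee$ for the maximum. We consider functions $f(s,t)$ of $s \le t$ with $f(t,t)=0$ for all $t$. No sign, monotonicity, or continuity is assumed. Infinite values are permitted, with the usual min-plus rule $\infty+(-\infty)=\infty$.

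A function is \emph{super-additive} if
\begin{equation*}
f(s,u) \ge f(s,t)+f(t,u) \quad \text{for all } s \le t \le u,
\end{equation*}
and \emph{additive} if equality holds throughout. It is \emph{univariate} if $f(s,t)$ depends only on $t-s$. The min-plus convolution is
\begin{equation}
f \otimes g(s,t) = \inf_{\tau \in [s,t]} \{ f(s,\tau)+g(\tau,t) \}.
\label{eq:convolution}
\end{equation}
Systems with service processes $S^1,\dots,S^n$ in series have the network service process $S^{net}=S^1 \otimes \dots \otimes S^n$~\cite{chang}.

Three familiar rules can be read off from~\eqref{eq:convolution}. Convolution is associative, since either bracketing of $f \otimes g \otimes k(s,t)$ is the infimum of $f(s,\tau)+g(\tau,\upsilon)+k(\upsilon,t)$ over $s \le \tau \le \upsilon \le t$. Univariate functions commute, by the reflection $\tau \mapsto s+t-\tau$. An additive function satisfies $f \otimes f=f$, since every term of the infimum equals $f(s,t)$.

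\section{Super-additivity of $\otimes$}
\label{sec:superadditivity}
In this section, we state and prove the result of Becker and Fidler (Sec.~\ref{sec:switching}) and relate the proof to earlier work (Sec.~\ref{sec:comparison}).

\subsection{Convolution as a Pointwise Infimum}
\label{sec:switching}
\begin{thm}[Super-additivity of $\otimes$]
\label{thm:main}
Let $f$ and $g$ satisfy $f(t,t)=g(t,t)=0$ for all $t$, and let $h=f \otimes g$.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item $h$ is super-additive whenever $f$ and $g$ are.
\item $h$ is additive whenever $f$ and $g$ are both additive and univariate.
\end{enumerate}
\end{thm}

Part ii) fails without the univariate assumption. In the example of~\cite{becker:transient}, taken in discrete time, $f(s,t)=t-s$ and $g(s,t)=2(\lfloor t/2 \rfloor-\lfloor s/2 \rfloor)$ are additive, whereas $h(0,1)=0$, $h(1,2)=1$, and $h(0,2)=2$.

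The proof uses the system that serves like $f$ until time $\tau$ and like $g$ afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
i) For each $\tau \in \mathbb{T}$ define
\begin{equation*}
h_\tau(s,t) = f(s \wedge \tau,\, t \wedge \tau) + g(s \vee \tau,\, t \vee \tau).
\end{equation*}
For $\tau \in [s,t]$ this is the term $f(s,\tau)+g(\tau,t)$ of~\eqref{eq:convolution}. For $\tau<s$ it is $g(s,t)$ and for $\tau>t$ it is $f(s,t)$, which merely repeats the terms for $\tau=s$ and $\tau=t$. Hence
\begin{equation}
h = \inf_{\tau \in \mathbb{T}} h_\tau .
\label{eq:pointwise}
\end{equation}
The maps $t \mapsto t \wedge \tau$ and $t \mapsto t \vee \tau$ preserve order, so both summands of $h_\tau$ are super-additive. Thus, for $s \le t \le u$,
\begin{equation}
h_\tau(s,u) \ge h_\tau(s,t)+h_\tau(t,u) \ge h(s,t)+h(t,u),
\label{eq:key}
\end{equation}
and the infimum over $\tau$ gives the claim.

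ii) Since $f$ and $g$ commute and are additive,
\begin{equation}
h \otimes h = f \otimes g \otimes f \otimes g = f \otimes f \otimes g \otimes g = h .
\label{eq:idempotent}
\end{equation}
Therefore $h(s,u) \le h(s,t)+h(t,u)$ for all $s \le t \le u$, and i) supplies the reverse inequality.
\end{proof}

As $h(t,t)=0$, and $h$ is univariate if $f$ and $g$ are, both parts extend by induction to any number of systems in series.

\subsection{Comparison with Earlier Arguments}
\label{sec:comparison}
To prove i), Becker and Fidler~\cite{becker:transient} write $h(s,t)+h(t,u)$ as an infimum over two variables. They use the super-additivity of $f$ to introduce the term $-f(\tau,t)$, separate the two infima, and bound the remainder $\inf_\tau \{g(\tau,t)-f(\tau,t)\}$ by zero. A symmetric argument with $g$ gives a second estimate, and the two are combined. We know of no simpler earlier proof, although the proof in the extended version~\cite{becker:cellular} was not available to us for comparison.

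The two estimates of~\cite{becker:transient} are the infima of~\eqref{eq:key} over $\tau \in [t,u]$ and over $\tau \in [s,t]$. With~\eqref{eq:pointwise} they need no separate derivation, and the double infimum and the remainder term disappear. Nothing is subtracted, so that infinite values, as taken by the burst function, need no special care. Moreover,~\eqref{eq:key} applies to the infimum of any family of super-additive functions. For a family of two it is Lemma~1 of~\cite{becker:transient}, the super-additivity of $\min$. The two lemmas of that paper thus have a single reason.

The closest precedent for~\eqref{eq:pointwise} that we know is the description of tandem queues with additive service by directed first-passage percolation, where the network service is a minimum over paths; see Martin~\cite[Sec.~5]{martin}, who builds on work of Sepp\"al\"ainen and O'Connell. The function $h_\tau$ plays the role of a path that is defined for all times.

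For ii), the proof in~\cite{becker:transient} merges the two infima by a change of variables. The algebra in~\eqref{eq:idempotent} that replaces this step is classical, and we claim no novelty for it. It is known from the network calculus that sub-additive univariate functions that vanish at zero satisfy $f \otimes f=f$ and are closed under convolution~\cite[Ch.~3]{leboudec}.

\section{Additivity and Probing of Networks}
\label{sec:networks}
The proof also indicates when a network of additive systems is itself additive (Sec.~\ref{sec:criteria}), which is the case in which probing is exact (Sec.~\ref{sec:probing}). Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Criteria for Additivity}
\label{sec:criteria}
In~\eqref{eq:idempotent}, the univariate assumption serves only to exchange $f$ and $g$. An inequality suffices for this purpose, and it is also necessary.

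\begin{lem}[Order of two systems]
\label{lem:order}
Let $f$ and $g$ be additive with $f(t,t)=g(t,t)=0$ for all $t$. Then $h=f \otimes g$ is additive if and only if $f \otimes g \le g \otimes f$ pointwise.
\end{lem}

In the example of Sec.~\ref{sec:switching} the condition is violated, since $f \otimes g(0,2)=2$ and $g \otimes f(0,2)=1$.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Convolution is monotone in both arguments. If $g \otimes f \ge f \otimes g$, then
\begin{equation*}
h \otimes h = f \otimes (g \otimes f) \otimes g \ge f \otimes f \otimes g \otimes g = h,
\end{equation*}
and additivity follows as in the proof of Theorem~\ref{thm:main}~ii). Conversely, the endpoints in~\eqref{eq:convolution} show that $g \ge h$ and $f \ge h$. If $h$ is additive, it follows that $g \otimes f \ge h \otimes h = h$.
\end{proof}

In discrete time, the path description of~\cite{martin} gives a criterion for any number of systems. Let $S^i(s,t)=\sum_{\upsilon=s+1}^{t} Z^i(\upsilon)$ with finite increments $Z^i(\upsilon)$ for $i=1,\dots,n$. We call system $i$ a \emph{bottleneck} in time-slot $\upsilon$ if $Z^i(\upsilon)=\min_j Z^j(\upsilon)$.

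\begin{lem}[Order of bottlenecks]
\label{lem:bottleneck}
In this discrete time model, $S^{net}$ is additive on $[0,u]$ if and only if there are indices $i_1 \le i_2 \le \dots \le i_u$ such that system $i_\upsilon$ is a bottleneck in time-slot $\upsilon$ for $\upsilon=1,\dots,u$.
\end{lem}

In words, the bottleneck may move downstream but never has to move upstream. In the example above, it moves from the second system in time-slot $1$ to the first system in time-slot $2$.

\begin{proof}[Proof of Lemma~\ref{lem:bottleneck}]
A choice of the $n-1$ switching times in $S^1 \otimes \dots \otimes S^n(s,t)$ assigns the time-slots of $(s,t]$ to the systems in non-decreasing order, and every such assignment occurs. Hence
\begin{equation}
S^{net}(s,t) = \min_{i_{s+1} \le \dots \le i_t} \sum_{\upsilon=s+1}^{t} Z^{i_\upsilon}(\upsilon).
\label{eq:paths}
\end{equation}
In particular, $S^{net}(\upsilon-1,\upsilon)=\min_j Z^j(\upsilon)$. Additivity implies $S^{net}(0,u)=\sum_{\upsilon=1}^{u} \min_j Z^j(\upsilon)$, so a minimizer of~\eqref{eq:paths} for $(0,u]$ selects a bottleneck in every time-slot. Conversely, a non-decreasing sequence of bottlenecks attains the minimum in~\eqref{eq:paths} on every subinterval. Then $S^{net}(s,t)=\sum_{\upsilon=s+1}^{t} \min_j Z^j(\upsilon)$ for all $s \le t \le u$, which is additive.
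\end{proof}

\subsection{Accuracy of Minimal Probing}
\label{sec:probing}
Finally, we recall how the theorem is used in the deterministic analysis of~\cite{becker:transient}. Consider systems in series with finite, non-negative, and super-additive service processes, and write $S=S^{net}$. Assume that the network is min-plus linear, i.e., cumulative arrivals $A$ produce the departures $D(t)=\inf_{\tau \in [0,t]} \{A(\tau)+S(\tau,t)\}$. A burst reveals $S(0,\cdot)$. For the second probe $A(\tau)=S(0,\tau)$, linearity and Theorem~\ref{thm:main}~i) give
\begin{equation*}
D(t) \le S(0,\tau)+S(\tau,t) \le S(0,t) = A(t)
\end{equation*}
for all $\tau \in [0,t]$. The unknown $S(\tau,t)$ therefore lies between the observable quantities $D(t)-A(\tau)$ and $A(t)-A(\tau)$, which differ by the backlog $A(t)-D(t)$. Since $D(t)=S \otimes S(0,t)$, this backlog is zero whenever $S$ is additive, in particular under the conditions of Lemma~\ref{lem:order} or, for $t \le u$, of Lemma~\ref{lem:bottleneck}.

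\section{Conclusions}
\label{sec:conclusion}
We gave a short proof of the theorem of Becker and Fidler on the convolution of service processes. Super-additivity is preserved because the convolution is a pointwise infimum of super-additive switched systems. Additivity is preserved for univariate functions because they commute. For two additive systems, a one-sided form of commutativity is both necessary and sufficient.

\end{document}
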